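\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vm}{V_{\operatorname{Max}}}
\newcommand{\vn}{V_{\operatorname{Min}}}
\newcommand{\vr}{V_{\operatorname{Ran}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Pend}{\mathcal{P}}
\newcommand{\Ret}{\textsc{Retarget}}

\begin{document}

\title{No Efficient Sign-Based Improvement Rule Is Polynomial for Risk-Seeking Stochastic Games if One-Way Functions Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds for strategy improvement are usually proved for one improvement rule at a time. We prove a conditional lower bound for all efficient sign-based rules at once. These rules see which edges are improving, and may use memory, randomness and polynomial time per iteration. Our games are stopping turn-based stochastic games with exponential utility and binary weights, in which the improving player is risk-seeking. Assuming that one-way functions exist, we construct such games of polynomial size on which every efficient sign-based rule needs superpolynomially many iterations. This holds even if the rule knows the graph and may evaluate arbitrary strategies. The proof turns a class of decision trees on the hypercube into games, and then builds a hard tree out of hidden, overlapping subcubes. The result does not cover parity games, mean payoff games, risk-neutral stochastic games or linear programs.
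\end{abstract}

\section{Introduction}

Strategy improvement solves a game on a graph by repeatedly switching to improving edges. An improvement rule decides which edges to switch. Many well-known rules make this decision without reading any numbers: they use only the sets of improving edges seen so far, and possibly random bits. We call such rules \emph{sign-based}. Examples are Bland's rule, Cunningham's rule, Zadeh's rule, random-edge, random-facet, and switch-all when every vertex has two choices.

Each of these rules has a superpolynomial lower bound, see for instance \cite{AF17,DFH23,Fri09,FHZ11}. The constructions are tailored to the rule, and say little about the next rule that someone may propose. Maat \cite{Maat} showed that strategy improvement in nondegenerate longest shortest path problems (LSPs) is an instance of the simplex algorithm, with the aim of making such lower bounds easier to obtain. This was used in \cite{DLMM} to treat a whole class of rules: the deterministic ones that see only the relative order of the indices of the improving edges and have $o(N/\log N)$ memory states on inputs of size $N$.

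One would like a single family of games that defeats every sign-based rule, however it uses its history. The recent strongly polynomial algorithms for mean payoff games (see \cite{Comin} and the work of OpenAI cited there) do not settle whether such a family exists, since they compute with the weights.

\paragraph{Contributions.} We construct such a family, under a standard cryptographic assumption, for stochastic games with exponential utility. As in an LSP, a token moves to a sink and collects weights. There are also random vertices, and the Maximizer wants to maximize the expectation of $2^{\text{total weight}}$. We call these \emph{risk-seeking games}.

Our main result (Theorem~\ref{thm:main}) assumes that one-way functions exist. It gives games of polynomial size, with $n$ Maximizer vertices of outdegree two, in which no probabilistic polynomial-time algorithm finds an optimal strategy with non-negligible probability from sets of improving edges alone. The algorithm may know the graph and all but $2n$ of the weights, and it may ask about any strategies it likes. It follows that every efficient sign-based rule needs superpolynomially many iterations. To our knowledge, no lower bound of this generality was known for any class of polynomial-size games. The restriction to efficient algorithms cannot be dropped from the theorem (Remark~\ref{rem:halving}).

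The proof has two unconditional parts. In Section~\ref{sec:games} we define \emph{covered testing schemes}. These are decision trees whose questions ask whether a strategy extends a given partial strategy. We show that every such scheme with small circuits describes the improving edges of a small risk-seeking game. In Section~\ref{sec:hard} we construct a random covered scheme of polynomial depth that takes $n^{\Omega(\log n/\log\log n)}$ queries to solve. A pseudorandom function then makes its circuits small.

Our rules do not see valuations or the Minimizer's counterstrategy, so rules such as Dantzig's are not covered. We also do not obtain the corresponding statement for LSPs or for the simplex algorithm. Section~\ref{sec:discussion} points out the step that needs the random vertices.

\paragraph{Related work.} The improving edges of our games form an acyclic unique sink orientation of the hypercube \cite{SW01}. For abstract orientations of this kind, Schurr and Szab\'o \cite{SS04} proved an almost quadratic deterministic query lower bound. An almost cubic bound appears in \cite{BFHSuso}. The closest earlier result is \cite{Super}, which proves a superpolynomial bound for acyclic orientations and randomized algorithms. Thus the superpolynomial query complexity of abstract orientations is known, and our contribution is to obtain hardness in games of polynomial size. We give a separate proof of a query bound because we need the orientation to come from a shallow covered scheme. Hiding a subcube and restarting the problem inside it is an idea from \cite{SS04,MS06}. Cryptographic hardness of the related Tarski fixed point problem is shown in \cite{BFHStarski}.

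Policy iteration with exponential utility goes back to Howard and Matheson \cite{HM72}. Two-player versions of the model include games with entropic risk \cite{BCMP23} and entropy games \cite{ACDDHK16,AGGG19}. Gawlitza and Seidl \cite{GS07} use strategy improvement for systems of equations built from maxima, minima and nonnegative linear functions. Our games borrow three devices: sums of large powers that simulate a choice \cite{Schewe09,Maat}, cycles that pay off only once they are closed \cite{Fri09}, and Boolean circuits embedded in the graph \cite{FS15}.

\section{Preliminaries}

Logarithms have base $2$, and $[n]=\{1,\ldots,n\}$.

\paragraph{Risk-seeking games} are played on a finite directed multigraph with integer edge weights $w$, written in binary. The vertex set $V$ consists of a sink $\top$ and three disjoint sets $\vm$, $\vn$ and $\vr$. Every vertex except $\top$ has an outgoing edge. The Maximizer moves the token at $\vm$ and the Minimizer at $\vn$. At a vertex of $\vr$ an outgoing edge is chosen uniformly at random. If the token reaches $\top$ along the walk $W$, the Minimizer pays $2^{w(W)}$ to the Maximizer. We require the game to be \emph{stopping}: whichever positional strategies the players fix, $\top$ is reachable from every vertex.

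For $X\in\mathbb{R}_{\geq0}^{V\setminus\{\top\}}$ put $X_\top=1$, and for an edge $e=(v,v')$ put $X[e]=2^{w(e)}X_{v'}$. A positional Maximizer strategy $\sigma$ chooses an edge $\sigma(v)$ at each $v\in\vm$. It defines the operator
\[
T_\sigma(X)_v=\begin{cases}
X[\sigma(v)] & v\in\vm,\\
\text{the minimum of $X[e]$ over the edges $e$ leaving $v$} & v\in\vn,\\
\text{the average of $X[e]$ over the edges $e$ leaving $v$} & v\in\vr.
\end{cases}
\]
The vector $T_\sigma^r(0)$ gives the least expected payment during the first $r$ moves, and is nondecreasing in $r$. Its limit is the \emph{valuation} $\val_\sigma$. We require it to be finite for every $\sigma$, so that it is a fixed point of $T_\sigma$. Without random vertices, taking logarithms turns the fixed point equations into the shortest path equations of an LSP.

We will locate valuations with a standard comparison argument for concave operators.

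\begin{lemma}\label{lem:compare}
Consider a stopping game and a finite vector $X\geq 0$.
\begin{enumerate}
\item If $X\geq T_\sigma(X)$, then $X\geq\val_\sigma$. In particular $\val_\sigma$ is finite.
\item If $X\leq T_\sigma(X)$ and $\val_\sigma$ is finite, then $X\leq\val_\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Item 1.} Since $T_\sigma$ is monotone, $X\geq T_\sigma^r(X)\geq T_\sigma^r(0)$ for all $r$.

\emph{Item 2.} The map $G=T_\sigma^{|V|}$ is monotone and concave. The zero set of $T_\sigma^r(0)$ determines that of $T_\sigma^{r+1}(0)$ and contains it. Hence it has stabilized by $r=|V|$. Against $\sigma$, the Minimizer can keep the token inside this stable set with a positional strategy. The game is stopping, so the set is empty. Thus $\val_\sigma\geq G(0)>0$ in every coordinate.

Let $\mu=\max_v X_v/\val_\sigma(v)$ and suppose $\mu>1$. By monotonicity and concavity,
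\[
X\leq G(X)\leq G(\mu\val_\sigma)\leq \mu\val_\sigma-(\mu-1)G(0).
\]
This is false in a coordinate that attains $\mu$.
\end{proof}

\paragraph{Strategy improvement} calls an edge $e$ leaving $v\in\vm$ \emph{improving} for $\sigma$ if $\val_\sigma[e]>\val_\sigma(v)$. An iteration switches to one or more improving edges with distinct tails. The new strategy $\sigma'$ satisfies $\val_\sigma\leq T_{\sigma'}(\val_\sigma)$, strictly at the switched vertices. By Lemma~\ref{lem:compare} no valuation decreases, and hence those of the switched vertices increase. If there is no improving edge, then $\val_\sigma\geq T_{\sigma'}(\val_\sigma)$ for every $\sigma'$, so $\val_\sigma\geq\val_{\sigma'}$. Thus a strategy is optimal from all vertices exactly when it has no improving edge.

From here on $\vm=[n]$, and vertex $i$ has two outgoing edges, named $(i,0)$ and $(i,1)$. We view a strategy both as a vector $\sigma\in\{0,1\}^n$ and as the edge set $\{(i,\sigma_i):i\in[n]\}$. A \emph{partial strategy} is a subset of a strategy.

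\paragraph{Sign-based algorithms} are given the unweighted graph, including the type of each vertex. They may \emph{query} any strategy, and receive its set of improving edges. They may be randomized. A \emph{sign-based improvement rule} is such an algorithm in which each query arises from the previous one by improving switches. It is \emph{efficient} if its $q$-th iteration takes time polynomial in $q$ and the size of the graph.

\paragraph{Pseudorandom functions} are our only cryptographic tool. A function of $n$ is \emph{negligible} if it is $n^{-\omega(1)}$. We use the following result of \cite{GGM86,HILL99}. If one-way functions exist, then there are functions $R_\kappa:\{0,1\}^{2n}\to\{0,1\}^{2n}$, indexed by keys $\kappa\in\{0,1\}^n$, with two properties. First, $R_\kappa(\alpha)$ is computable in polynomial time from $\kappa$ and $\alpha$. Second, for every probabilistic polynomial-time oracle algorithm, the acceptance probability changes only negligibly when the oracle $R_\kappa$, with $\kappa$ uniform, is replaced by a uniformly random function.

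\section{From testing schemes to games}\label{sec:games}

We say that a strategy $\sigma$ \emph{passes} a partial strategy $C$ if $C\subseteq\sigma$, and that it \emph{fails} $C$ otherwise.

\begin{definition}
A \emph{testing scheme} of depth $D$ assigns a partial strategy $C(a)$, called a \emph{test}, to every binary string $a$ of length less than $D$. It assigns a strategy $t(a)$, called a \emph{target}, to every string of length $D$.

The run on a strategy $\sigma$ produces the tests $C_d=C(a_1\ldots a_{d-1})$ for $d\in[D]$, where $a_d=1$ if $\sigma$ passes $C_d$ and $a_d=0$ otherwise. We write $t^\sigma=t(a_1\ldots a_D)$. The scheme is \emph{covered} if the following hold for every $\sigma$ and $d$.
\begin{itemize}
\item[(C1)] If $\sigma$ passes $C_d$, then $C_d\subseteq t^\sigma$.
\item[(C2)] If $\sigma$ fails $C_d$, then there is an edge $(i,b)\in (C_d\cap t^\sigma)\setminus\sigma$ such that $(i,1-b)$ is in none of $C_{d+1},\ldots,C_D$.
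\end{itemize}
\end{definition}

We want the improving edges for $\sigma$ to be $t^\sigma\setminus\sigma$. Then (C1) says that no improving switch leaves the subcube of a passed test, and (C2) says that some improving switch leads towards the subcube of each failed test.

\begin{theorem}\label{thm:realize}
Suppose that a covered scheme of depth $D$ is computed by Boolean circuits of total size $S$, one for each length of $a$. In time polynomial in $n$, $D$ and $S$ one can construct a risk-seeking game in which the improving edges for every $\sigma$ are exactly $t^\sigma\setminus\sigma$.

If the circuits have additional inputs $\kappa_1,\ldots,\kappa_r$, and the scheme is covered for every $\kappa$, then the games can be chosen so that $\kappa$ affects only the weights of $2r$ edges.
\end{theorem}

\paragraph{A circuit over the reals.} We first build a circuit with inputs $x_1,\ldots,x_n\in\mathbb{R}\cup\{-\infty\}$. Its gates are constants, additions of a constant, binary minima and binary maxima. Let $L$ be its number of maximum gates, which will not depend on the values of the constants. Put $M=(D+2)L$.

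The statement ``$a_d=b$'' is represented by a gate $z_{d,b}$, defined below. By De Morgan's laws, we can rewrite the Boolean circuits as circuits without negations in these statements. We then replace \textsc{and} by minimum and \textsc{or} by maximum. True constants are represented by $0$, and false constants by $-2^{D+1}M$. The $2r$ statements ``$\kappa_j=b$'' are treated as constants. This gives gates
\begin{itemize}
\item $p_{d,i,b}$ for the statement ``$(i,b)\in C_d$'',
\item $q_{d,i}$ for the statement ``$C_d$ has no edge at $i$'',
\item $g_{i,b}$ for the statement ``$(i,b)$ is in the target''.
\end{itemize}
The first two kinds use only the gates $z_{e,b}$ with $e<d$. We call the gates $z_{e,b}$ and the constants \emph{signals}. Induction over a circuit without negations gives two separate facts:
\begin{itemize}
\item[(S1)] If all its true signals are at least $u$, then all its true outputs are at least $u$.
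\item[(S2)] If all its false signals are at most $u$, then all its false outputs are at most $u$.
\end{itemize}

Now put $U_0=0$, and for $d=1,\ldots,D$ define
\begin{align*}
Y_d&=\min\Big\{U_{d-1},\ L+\min_{i\in[n]}\max\{x_i,q_{d,i}\}\Big\},\\
z_{d,1}&=Y_d-M,\qquad z_{d,0}=U_{d-1}-2^{D-d+1}M,\qquad U_d=\max\{z_{d,0},z_{d,1}\}.
\end{align*}
The outputs of the circuit are
\begin{equation}\label{eq:f}
f_{i,b}(x)=\max\Big\{g_{i,b},\ U_D-M,\ \max_{d\in[D]}\min\{Y_d,p_{d,i,b}\}\Big\}.
\end{equation}
All gates are nondecreasing in $x$. The signals, the $U_d$, the $Y_d$ and the $f_{i,b}$ are at most $0$ for every $x$.

The idea is as follows. If the Maximizer uses all edges of $C_d$, they close cycles of positive weight $L$ through $Y_d$. This raises $Y_d$ to its upper bound $U_{d-1}$. If the test fails, the vertex from (C2) keeps $Y_d$ low.

\paragraph{The game.} Each maximum gate becomes a random vertex, and each other gate becomes a Minimizer vertex. Edges lead from a gate to its arguments, and the input $x_i$ is the Maximizer vertex $i$. Adding $c$ corresponds to an edge of weight $c$, and the constant $c$ to an edge of weight $c$ into $\top$. The Maximizer edge $(i,b)$ leads to the gate $f_{i,b}$. All other weights are $0$.

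Suppose the Maximizer vertices have values $2^{x_i}$. The circuit is acyclic, so the equations of $T_\sigma$ then determine the values of all gates. Let $\tilde f_{i,b}(x)$ be the logarithm of the value at the gate $f_{i,b}$. Since
\[
\max\{u,v\}-1\leq\log\big((2^u+2^v)/2\big)\leq\max\{u,v\},
\]
we have
\begin{equation}\label{eq:soft}
f_{i,b}(x)-L\leq \tilde f_{i,b}(x)\leq f_{i,b}(x).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
The claims on the size and on the dependence on $\kappa$ are clear from the construction. Every walk through the gates ends at $\top$ or at a Maximizer vertex. From each $f_{i,b}$ there is a path to $\top$ through $U_D,z_{D,0},U_{D-1},\ldots,U_0$ on which neither player has a choice. So the game is stopping.

Fix $\sigma$ and its run. The words true and false refer to this run. Define
\[
u_0=0,\qquad u_d=\begin{cases}u_{d-1}-M & a_d=1,\\ u_{d-1}-2^{D-d+1}M & a_d=0,\end{cases}
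\qquad \varphi=u_D-M.
\]
Summing the largest possible decreases gives
\begin{equation}\label{eq:range}
\varphi\geq u_d-(2^{D-d+1}-1)M\qquad(0\leq d\leq D).
\end{equation}
In particular, false constants are at most $\varphi$.

\emph{Upper bound.} Let $\rho(i,b)$ be the largest $d$ with $(i,b)\in C_d$, or $0$ if there is none. Put $x_i^+=0$ if $\sigma_i=t^\sigma_i$, and $x_i^+=\varphi+L\rho(i,\sigma_i)$ otherwise. We show by induction on $d$ that, at the point $x^+$,
\begin{itemize}
\item $U_d\leq u_d$,
\item the false one of $z_{d,0},z_{d,1}$ is at most $\varphi$,
\item $Y_d\leq\varphi+Ld$ if $a_d=0$.
\end{itemize}
Suppose $a_d=1$. Then $z_{d,1}\leq U_{d-1}-M\leq u_d$. By \eqref{eq:range} we also have $z_{d,0}\leq u_d-(2^{D-d+1}-1)M\leq\varphi$.

Suppose $a_d=0$, and take the edge $(i,b)$ from (C2). Then $\sigma_i\neq t_i^\sigma$ and $\rho(i,\sigma_i)<d$, so $x_i^+\leq\varphi+L(d-1)$. The gate $q_{d,i}$ is false, so it is at most $\varphi$ by (S2). Hence $Y_d\leq\varphi+Ld$ and $z_{d,1}\leq\varphi$. Also $z_{d,0}\leq u_d$. In both cases $U_d\leq u_d$, because $\varphi\leq u_d$. This completes the induction.

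Consider an edge $(i,b)\notin t^\sigma$. In \eqref{eq:f} we have $g_{i,b}\leq\varphi$ and $U_D-M\leq\varphi$. If $(i,b)\notin C_d$, then $p_{d,i,b}\leq\varphi$. If $(i,b)\in C_d$, then $a_d=0$ by (C1), so $Y_d\leq\varphi+Ld$. Therefore
\begin{equation}\label{eq:upper}
f_{i,b}(x^+)\leq\varphi+L\rho(i,b)\leq u_D-2L\qquad\text{for }(i,b)\notin t^\sigma.
\end{equation}
Together with $f\leq0$ and \eqref{eq:soft}, this gives $\tilde f_{i,\sigma_i}(x^+)\leq x_i^+$ for all $i$. Extend the values $2^{x_i^+}$ to the gates as above. By Lemma~\ref{lem:compare}, $\val_\sigma$ is finite and $\log\val_\sigma(i)\leq x_i^+$.

\emph{Lower bound.} If some passed test has an edge at $i$, put $x_i^-=u_{d-1}-L$, where $C_d$ is the first such test. Otherwise put $x_i^-=-\infty$. We show by induction that, at $x^-$, the true signal $z_{d,a_d}$ is at least $u_d$. Then also $U_d\geq u_d$.

For $a_d=0$ this is immediate. Let $a_d=1$. If $C_d$ has an edge at $i$, then $x_i^-\geq u_{d-1}-L$, since the sequence $u$ is decreasing. Otherwise $q_{d,i}\geq u_{d-1}$ by (S1). Hence $Y_d\geq u_{d-1}$ and $z_{d,1}\geq u_d$.

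If $(i,\sigma_i)$ lies in a passed test $C_d$, it follows that $f_{i,\sigma_i}(x^-)\geq\min\{Y_d,p_{d,i,\sigma_i}\}\geq u_{d-1}$. So \eqref{eq:soft} gives $\tilde f_{i,\sigma_i}(x^-)\geq x_i^-$ for all $i$, and Lemma~\ref{lem:compare} gives $\log\val_\sigma(i)\geq x_i^-$. Moreover, by (S1),
\begin{equation}\label{eq:lower}
\tilde f_{i,b}(x^-)\geq g_{i,b}(x^-)-L\geq u_D-L\qquad\text{for }(i,b)\in t^\sigma.
\end{equation}

\emph{Conclusion.} The vector $(\log\val_\sigma(i))_{i\in[n]}$ lies between $x^-$ and $x^+$. By monotonicity, \eqref{eq:upper} and \eqref{eq:lower}, the edge of $t^\sigma$ at each vertex has a strictly larger value than the other edge. So the improving edges are $t^\sigma\setminus\sigma$.
\end{proof}

\section{Hiding subcubes}\label{sec:hard}

Our hard scheme has $k$ levels, each of which tests many small random partial strategies, called blocks. Passing a block causes all later blocks of that level, and all lower levels, to be drawn afresh. Each failed block contributes an improving edge. As long as there are many of these, they happen to include an edge of every block on the higher levels, and so those blocks satisfy (C2) without being noticed. To discover a block, an algorithm must therefore first pass many blocks on the level below.

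\subsection{The scheme}

Let $n$ be a sufficiently large power of two, and let $\lambda$ be the smallest power of two with $\lambda\geq(\log n)^3$. Put
\[
k=\Big\lfloor\frac{\log n}{4\log\lambda}\Big\rfloor,\qquad s_\ell=\lambda^{2\ell-1},\qquad m_\ell=\frac{n}{\lambda^{2\ell}}\qquad(\ell\in[k]).
\]
Then $k=\Theta(\log n/\log\log n)$, and
\begin{equation}\label{eq:param}
m_\ell\geq\sqrt n,\qquad \sum_{\ell=1}^k 2m_\ell s_\ell=\frac{2kn}{\lambda}\leq\frac n2.
\end{equation}
For level $\ell$, split $[n]$ into $s_\ell$ fixed \emph{rows} of length $n/s_\ell=\lambda m_\ell$. Positions in a row are numbered cyclically.

An \emph{address} of level $\ell$ is a tuple $\alpha=(J_k,\ldots,J_\ell)$ with $J_h\subseteq[2m_h]$. An address is \emph{below} $\alpha$ if it has $\alpha$ as a proper prefix. The scheme depends on a table $R$. Its entry $R(\alpha)$ consists of a strategy $\pi(\alpha)$, called the \emph{pattern}, and one cyclic shift for each row of level $\ell$. An address can be encoded by $2n$ bits, and a uniformly random entry can be read off from $2n$ uniformly random bits.

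For $j\in[2m_\ell]$ and $A\subseteq[n]$, we define the \emph{block} $B_j(\alpha,A)$. In each row, select the vertex whose position is $j$ plus the shift of that row. The block consists of the edges of $\pi(\alpha)$ at the selected vertices that lie in $A$. It has at most $s_\ell$ edges. Different blocks of the same address use disjoint sets of vertices.

The run maintains a strategy $t$, a set $A$ of available vertices and a list $\Pend$ of failed tests. Initially $t=(0,\ldots,0)$, $A=[n]$, and $\Pend$ is empty. Only the following subroutine changes $t$. Its argument is a partial strategy.

\paragraph{$\Ret(Z)$.} Let $t'$ be $t$ overwritten by $Z$. For each $P\in\Pend$ in turn, test $P\cap t'$. If one of these tests is passed, \emph{halt} the whole run with target $t$. If all fail, replace each $P$ by $P\cap t'$, and replace $t$ by $t'$. In that case we say that the call \emph{succeeds}.

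\paragraph{The run.} For $\ell=k,k-1,\ldots,1$ do the following, where $\alpha$ always denotes the current tuple $(J_k,\ldots,J_\ell)$.
\begin{enumerate}
\item Set $J_\ell=\emptyset$.
\item For $j=1,\ldots,2m_\ell$, let $B=B_j(\alpha,A)$, call $\Ret(B)$, and then test $B$.
\begin{itemize}
\item If the test fails, append $B$ to $\Pend$.
\item If it is passed, remove from $A$ the vertices of all blocks tested at the address $\alpha$. Then add $j$ to $J_\ell$, which changes the address.
\end{itemize}
\item Call $\Ret$ on the restriction of $\pi(\alpha)$ to $A$.
\end{enumerate}
If the run does not halt earlier, its target is the final $t$. There are at most $n/2$ block tests and at most $n$ calls, so we can pad the run with empty tests to depth $D=n^2$.

\begin{lemma}\label{lem:covered}
For every table $R$, this scheme is covered.
\end{lemma}
\begin{proof}
Throughout the run, every member of $\Pend$ is contained in $t$ and is failed by $\sigma$. Every test is contained in the current $t$ when it is made.

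A call changes $t$ only on $A$. The vertices of a passed block leave $A$, so the block stays in $t$. A passed test inside a call halts the run without changing $t$. This proves (C1).

For (C2), consider a failed test $C$. It suffices to find an edge of $C\setminus\sigma$ that stays in $t$ for the rest of the run, because later tests are contained in $t$ when they are made. If $C$ is made in a call that halts, then $t$ never changes again and any edge of $C\setminus\sigma$ will do. Otherwise $C$ becomes a member of $\Pend$. That member is intersected with each later value of $t$, and $\sigma$ still fails it at the end. Any of its final edges outside $\sigma$ will do.
\end{proof}

\subsection{The query bound}

From now on the entries of $R$ are independent and uniform. A query $\sigma$ is answered with $t^\sigma$.

\begin{theorem}\label{thm:query}
For large $n$, an algorithm that makes at most $n^{k/2}-2$ queries outputs a strategy $\sigma$ with $t^\sigma=\sigma$ with probability at most $n^{-\log n}$. The algorithm may be randomized and may use unlimited computation.
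\end{theorem}

We start with the only probabilistic estimate.

\begin{lemma}\label{lem:hit}
Fix an address $\alpha$ of level $\ell$, an index $j$, a set $A$, and a partial strategy $W$ whose vertices are in $A$. Let $R(\alpha)$ be uniform, and let $\pi^1,\ldots,\pi^{r-1}$ be further independent uniform strategies, where $r\geq1$. The probability that no edge of $W$ lies in $B_j(\alpha,A)\cap\pi^1\cap\cdots\cap\pi^{r-1}$ is at most $\exp(-|W|s_\ell/(2^rn))$.
\end{lemma}
\begin{proof}
A row that contains $c$ vertices of $W$ supplies such an edge with probability $cs_\ell/(2^rn)$. The rows are independent. Now use $1-p\leq e^{-p}$.
\end{proof}

The \emph{plain run} on $\sigma$ is the run in which the tests inside $\Ret$ are skipped, so that it never halts early. The real run uses the same addresses and blocks until it halts. On each level, the last address of the plain run is called \emph{final}, and the earlier ones are called \emph{completed}. Level $\ell$ is \emph{cleared} if at least $m_\ell$ of its blocks are passed. Three facts follow directly from the definition of the run and \eqref{eq:param}.
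\begin{itemize}
\item[(R1)] We always have $|A|\geq n/2$.
\item[(R2)] The blocks tested on one level use disjoint sets of vertices.
\item[(R3)] No call overwrites an edge of a block tested earlier on the same level. No later call on any level overwrites an edge of a block tested at a completed address.
\end{itemize}

\paragraph{A simulator.} We describe a way to answer queries that reads only part of $R$. The simulator keeps a set of \emph{opened} addresses, initially empty. An address is \emph{known} if it is opened or is below an opened address. The simulator reads only the entries of known addresses. It handles a query $\sigma$ in three steps.
\begin{enumerate}
\item \emph{Forecast.} Follow the plain run on $\sigma$. On reaching an unknown address, assume that all remaining blocks of that level fail, and go to the next level. This does not change $A$. Let $\gamma_k,\ldots,\gamma_1$ be the final addresses in this forecast. Let $h$ be the largest level such that $\gamma_h$ is known, or $0$ if there is none.
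\item \emph{Opening.} While $h<k$, and either $h=0$ or level $h$ is cleared in the forecast, open $\gamma_{h+1}$ and increase $h$ by one. Give up if a newly opened entry contradicts the forecast.
\item \emph{Answer.} Return the target of the \emph{reduced run}. This is the real run on $\sigma$ with all calls and block tests at $\gamma_{h+1},\ldots,\gamma_k$ left out.
\end{enumerate}
From now on $h$ denotes the value after step 2. All addresses used in the reduced run are known, and $\gamma_{h+1},\ldots,\gamma_k$ are unknown.

Suppose that $h<k$ and the simulator has not given up. Then level $h$ is not cleared. By (R3), the reduced run finishes level $h$ without halting, so it puts more than $m_h$ blocks of that level into $\Pend$. For each of the first $m_h$ of them, take the corresponding member of $\Pend$ at the end of the reduced run, and select its first edge outside $\sigma$. By (R2) these edges form a partial strategy $W$ of size $m_h$. It is determined by $\sigma$ and the known entries.

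We call the query \emph{bad} if one of the following happens.
\begin{itemize}
\item[(B1)] The strategy $\sigma$ passes a block that the forecast assumed to fail.
\item[(B2)] The set $W$ is defined, and for some $\ell>h$ one of the blocks at $\gamma_\ell$ that was assumed to fail has no edge in $W\cap\pi(\gamma_{h+1})\cap\cdots\cap\pi(\gamma_{\ell-1})$.
\end{itemize}

\begin{lemma}\label{lem:bad}
When an algorithm is run against the simulator, each query is bad with probability at most $ne^{-\lambda/4}$.
\end{lemma}
\begin{proof}
Fix the random bits of the algorithm. At any moment, the execution so far depends only on the known entries. Conditionally on these, the other entries are independent and uniform.

For (B1), condition on the entries known before step 2. Apply Lemma~\ref{lem:hit} with $r=1$ to the edges outside $\sigma$ at the vertices of $A$. By (R1), a given block is passed with probability at most $e^{-s_\ell/4}\leq e^{-\lambda/4}$.

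For (B2), condition on the entries known after step 2. The vertices of $W$ are available at the start of level $h$, and hence on all higher levels. Apply Lemma~\ref{lem:hit} with $r=\ell-h$. The exponent is
\[
\frac{m_hs_\ell}{2^rn}=\frac{\lambda^{2r-1}}{2^r}\geq\frac\lambda2 .
\]
There are at most $n/2$ blocks in each case, so a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:faithful}
If a query $\sigma$ is not bad, then the forecast agrees with the plain run, and the simulator answers $t^\sigma$.
\end{lemma}
\begin{proof}
The first claim holds because (B1) does not occur. If $h=k$, the reduced run is the real run. So let $h<k$.

The real run has additional members of $\Pend$, which come from blocks at $\gamma_{h+1},\ldots,\gamma_k$. Consider one such block, at $\gamma_\ell$. Since (B2) does not occur, it contains an edge $(i,b)\in W$ that lies in the patterns of all of $\gamma_{h+1},\ldots,\gamma_\ell$. We follow this edge through the later calls.
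\begin{itemize}
\item Vertex $i$ is still available at the start of level $h$. So no block tested at a completed address of a higher level uses it. The final addresses of levels $\ell,\ldots,h+1$ all write $(i,b)$.
\item On level $h$, exactly one tested block uses $i$, by (R2). This block contains $(i,b)$, and by (R3) the edge is not overwritten on this level.
\item On lower levels, no call that succeeds in the reduced run overwrites $(i,b)$, by the choice of $W$.
\end{itemize}
Since $(i,b)\notin\sigma$, the additional member cannot cause a halt in any of these calls.

By (R3), the other members of $\Pend$ cannot cause a halt up to the end of level $h$ either. So both runs finish level $h$. At that moment they have the same $t$: it equals $\pi(\gamma_h)$ on $A$, and outside $A$ it is given by the blocks tested at completed addresses. Their lists $\Pend$ agree apart from the additional members.

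From then on the two runs make the same calls. A call that succeeds in the reduced run also succeeds in the real run, as we just showed. A call that halts the reduced run also halts the real run, because the member responsible is present in both lists. So both runs end with the same target.
\end{proof}

\begin{lemma}\label{lem:count}
If level $k$ is cleared in the forecast of some query, then the simulator has received at least $m_1m_2\cdots m_k$ queries.
\end{lemma}
\begin{proof}
For an opened address $\alpha$ of level $\ell$, let $Q(\alpha)$ be the set of queries with $\gamma_\ell=\alpha$, up to and including the one that opens $\alpha$. For different addresses of the same level these sets are disjoint. We claim that $|Q(\alpha)|\geq m_1\cdots m_{\ell-1}$.

For $\ell=1$ the opening query itself lies in $Q(\alpha)$. Let $\ell>1$. The forecast of the opening query clears level $\ell-1$. It therefore has at least $m_{\ell-1}$ completed addresses of level $\ell-1$. All of them are below $\alpha$ and were known before this query. At that time $\alpha$ was unknown, so neither $\alpha$ nor any of its prefixes had been opened. Hence each of these addresses $\beta$ had been opened itself. The sets $Q(\beta)$ are disjoint subsets of $Q(\alpha)$, and the claim follows by induction.

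Finally, a forecast that clears level $k$ has at least $m_k$ known addresses of level $k$, and these must be opened.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Treat the output as one more query, and run the algorithm against the simulator. By Lemma~\ref{lem:bad}, some query is bad with probability at most $n^{1+k/2}e^{-\lambda/4}$. This is at most $n^{-\log n}$ for large $n$.

Suppose no query is bad. By Lemma~\ref{lem:faithful}, the execution is then the same as with the real answers. Fewer than $n^{k/2}\leq m_1\cdots m_k$ queries were made. By Lemma~\ref{lem:count}, the output $\sigma$ does not clear level $k$. On the other hand, if $t^\sigma=\sigma$, then $\sigma$ fails no test, by (C2). In that case $\Pend$ stays empty, the run does not halt early, and every block is passed. So $t^\sigma\neq\sigma$.
\end{proof}

\section{The lower bound for improvement rules}

We can now combine the two parts.

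\begin{theorem}\label{thm:main}
Assume that one-way functions exist. Then there are risk-seeking games $\mathcal{G}_{n,\kappa}$, for all large powers of two $n$ and all $\kappa\in\{0,1\}^n$, with the following properties.
\begin{enumerate}
\item The game $\mathcal{G}_{n,\kappa}$ has $n$ Maximizer vertices, each of outdegree two, and can be constructed in time polynomial in $n$. The key $\kappa$ affects only the weights of $2n$ edges.
\item For uniformly random $\kappa$, every probabilistic polynomial-time sign-based algorithm finds an optimal strategy with negligible probability. This holds even if it is given all the other weights.
\item For every efficient sign-based improvement rule, every constant $c$ and all large $n$, there is a key $\kappa$ for which the rule, started at $(0,\ldots,0)$, makes more than $n^c$ iterations with probability at least $1-1/n$.
\end{enumerate}
In particular, no efficient sign-based rule has an expected number of iterations that is polynomial in the size of the game.
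\end{theorem}
\begin{proof}
\emph{Item 1.} Use the scheme of Section~\ref{sec:hard} with the pseudorandom function $R_\kappa$ as its table. Given $\kappa$ and the results of the earlier tests, the next test or the target can be computed in polynomial time. So the scheme has polynomial-size circuits with additional input $\kappa$, and these can be constructed in polynomial time. It is covered by Lemma~\ref{lem:covered}. Let $\mathcal{G}_{n,\kappa}$ be the game from Theorem~\ref{thm:realize}.

\emph{Item 2.} Given an algorithm $\mathcal{A}$, we build a distinguisher with oracle $R$. It constructs the part of the game that does not depend on the key, and runs $\mathcal{A}$. It answers a query $\sigma$ with $t^\sigma\setminus\sigma$, which it computes by running the scheme with table $R$. It stops $\mathcal{A}$ if its polynomial time bound is exceeded, and accepts if $\mathcal{A}$ outputs a strategy with $t^\sigma=\sigma$.

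The distinguisher runs in polynomial time. With oracle $R_\kappa$, it accepts exactly when $\mathcal{A}$ solves $\mathcal{G}_{n,\kappa}$. With a random oracle it accepts with probability at most $n^{-\log n}$, by Theorem~\ref{thm:query} and because $k\to\infty$. The two probabilities differ negligibly.

\emph{Item 3.} Stop the rule after $n^c$ iterations and output its current strategy. This is a polynomial-time sign-based algorithm. By item 2, its success probability, averaged over the keys, is at most $1/n$ for large $n$. So the same bound holds for some key.

The last statement follows because the size of $\mathcal{G}_{n,\kappa}$ is bounded by one polynomial in $n$, which depends neither on the rule nor on $c$.
\end{proof}

If we measure only the Maximizer's part of the game, no assumption is needed.

\begin{corollary}
For all large powers of two $n$, there is a distribution over risk-seeking games with $n$ Maximizer vertices of outdegree two and $2^{O(n)}$ other vertices, on which every sign-based algorithm needs $n^{\Omega(\log n/\log\log n)}$ queries to find an optimal strategy with constant probability.
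\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:realize} with the whole table $R$ as the additional input, and then apply Theorem~\ref{thm:query}.
\end{proof}

\begin{remark}\label{rem:halving}
Item 2 of Theorem~\ref{thm:main} is false without the time bound, by the usual halving argument \cite{Lit88}. In a covered scheme, distinct strategies have distinct sets of vertices with an improving edge. This is clear if their runs agree. Otherwise it follows from (C1) and (C2) at the first test on which they differ.

Keep the set of keys that are consistent with the answers so far. If some strategy has no answer shared by a strict majority of these keys, query it. Otherwise the majority answers, viewed as vertex sets, are pairwise distinct, since any two majorities share a key. One of them is then the empty set, and we query that strategy. Every query finds the optimum or removes at least half of the keys. So $n+1$ queries suffice.
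\end{remark}

\section{Discussion and future work}\label{sec:discussion}

Assuming one-way functions, we obtained one family of polynomial-size risk-seeking games that is hard for all efficient sign-based rules. The weights have polynomially many bits, but the payoffs $2^{w(W)}$ have a doubly exponential range, like the coefficients of the linear program in \cite{Maat}. The games are easy for an algorithm that sees all weights: it reads off the key and computes the target of the run in which every test is passed.

The main open question is whether the same lower bound holds for LSPs, and thereby for the simplex algorithm. The step that we cannot carry out there is the last maximum in \eqref{eq:f}. One edge may belong to failed blocks on several levels, and it has to follow whichever of them has the largest value $Y_d$. In an LSP this choice would be made by further Maximizer vertices. A rule could inspect their improving edges, or refuse to switch them. In a risk-neutral game the maximum could be replaced by an average. However, an average loses a constant factor on each round of a cycle, and our proof recovers this loss through the multiplicative gain $2^L$.

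Finally, sign-based rules with $e^{O(\sqrt n)}$ expected iterations are known for all acyclic unique sink orientations of the $n$-cube, see \cite{HZ26}. It would be interesting to know whether covered schemes of polynomial depth can force $2^{n^{\Omega(1)}}$ queries.

\end{document}
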